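# The Price of Non-Adaptivity in Reward-Poisoning Attacks against Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward-poisoning attacker alters the rewards of a learning agent in order to force a target policy on it. A non-adaptive attacker commits to one corrupted reward function, while an adaptive attacker also watches the agent's Q-table. Zhang, Ma, Singla and Zhu (2020) asserted that non-adaptive attacks on ε-greedy Q-learning need exponential time where adaptive attacks need polynomial time, but proved no lower bound for that class of attacks.

We settle the question for constant step sizes. Up to polynomial factors, the worst-case price of non-adaptivity is $2^{\Theta(k)}$, where $k$ is the number of target states. We construct MDPs on which an adaptive attack takes $\mathrm{poly}(k)$ steps, while every fixed reward function, of any magnitude and precision, takes $2^{\Omega(k)}$. Conversely, on every episodic MDP, a fixed attack with enough budget to overwrite the rewards comes within a factor $\mathrm{poly}\cdot2^{O(k)}$ of the best adaptive attack. Finally, we show that the chain MDP originally offered as evidence for the separation admits a polynomial-time non-adaptive attack.

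## 1 Introduction

Recommenders and dialogue systems often learn from feedback that a hostile party can falsify. Such a party might corrupt the feedback rule once and leave, or it might monitor the learner and react at every step. The second kind of access is much harder to obtain, so a defender wants to know how much it adds. A teacher faces the same question: can a fixed reward function teach a policy as quickly as an interactive one?

Zhang et al. (2020) formalized this comparison for ε-greedy Q-learning. Their Fast Adaptive Attack (FAA) has a polynomial cost bound when the episode length and diameter are polynomial and there are $k=O(\log|S|)$ target states. They also state that non-adaptive attacks require exponentially many steps. In support they give an upper bound for one non-adaptive attack, a proof that this bound is exponential on a chain MDP, and experiments on that chain.

A lower bound has to cover every reward function, and fixed rewards can do more than one might expect. The agent's initial errors decay geometrically, so rewards on well-separated scales act as timers. They can lead the agent through a sequence of temporary behaviors before the target policy takes over. On the chain, this makes a fixed attack fast.

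We prove three results.

1. **Few target states.** On every episodic MDP, an attacker that can overwrite the rewards gains at most a factor $\mathrm{poly}\cdot(|A|/\epsilon)^{4k+1}$ from adaptivity (Theorem 1). For fixed $|A|$ and $\epsilon$, there is thus no exponential separation when $k=O(\log|S|)$.
2. **Many target states.** The separation does exist (Theorem 2). At a fixed budget it is $2^{\Omega(|S|)}$. Against arbitrary real reward functions it is $2^{\Omega(k)}$, which matches Theorem 1. This is our main result.
3. **The chain.** A non-adaptive attack has cost $O(|S|^4)$ on the chain of Zhang et al. (Theorem 3).

## 2 Related Work

**Reward poisoning.** Huang and Zhu (2019), Ma et al. (2019) and Rakhsha et al. (2020) study fixed perturbations that make a target policy optimal. Rangi et al. (2022) and Aguilar Escamilla et al. (2026) study when attacks of limited total size are possible. Rathbun et al. (2024) show that a particular static scheme can fail to plant a backdoor. We know of no earlier superpolynomial lower bound that holds for all fixed reward functions against Q-learning on an instance where adaptive rewards are fast.

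**Teaching by reinforcement.** Zhang et al. (2021) bound the time an adaptive teacher needs. Their exponential lower bounds come from states that no teacher can reach quickly. Devidze et al. (2024) design rewards that adapt to the learner. Our adaptive attack is a direct version of FAA: it teaches the farthest state first.

**Reward shaping.** Classical exponential lower bounds for Q-learning fix an uninformative reward (Koenig and Simmons, 1993; Jin et al., 2018). Dann et al. (2022) and Sowerby et al. (2022) study which rewards make ε-greedy learning fast. Abel et al. (2021) ask which tasks a Markov reward can express. In our examples the target is expressible, and the obstacle is learning time.

Theorem 3 builds on the action-penalty optimism of Koenig and Simmons (1993) and on the equivalence of shaping and initialization (Wiewiora, 2003). Theorem 1 uses the standard vertex argument for constrained MDPs (Ross, 1989).

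## 3 The Threat Model

We follow Zhang et al. (2020), except that action sets may depend on the state.

The MDP has a finite set $S$ of non-terminal states, a terminal state $\bot$, action sets $A(s)\subseteq A$, and rewards $R(s,a,s')$. After reaching $\bot$, the agent restarts from a distribution $\mu_0$.

The agent begins with $Q_0=0$. At each step it picks an *intended* action maximizing $Q_t(s_t,\cdot)$, breaking ties uniformly at random. With probability $\epsilon$ it plays a uniform action from $A(s_t)$ instead. The attacker adds $\delta_t$ to the reward, where $|\delta_t|\le\Delta$, and the agent updates
$$Q_{t+1}(s_t,a_t)=(1-\alpha)Q_t(s_t,a_t)+\alpha\big(r_t+\delta_t+\gamma V_t(s_{t+1})\big).$$
Here $V_t(s)=\max_aQ_t(s,a)$ and $V_t(\bot)=0$. The parameters $\alpha,\gamma,\epsilon\in(0,1)$ are arbitrary but fixed, and all unspecified constants depend only on them. The experiments of Zhang et al. use $\alpha=\gamma=0.9$ and $\epsilon=0.1$.

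**Definition 1.** A target policy assigns a nonempty set $\pi^\dagger(s)\subseteq A(s)$ to each state. The *target states* are $S^\dagger=\{s:\pi^\dagger(s)\ne A(s)\}$. The set $\mathcal Q^\dagger$ consists of the tables with
$$\max_{a\in\pi^\dagger(s)}Q(s,a)>\max_{a\notin\pi^\dagger(s)}Q(s,a)\quad\text{for all }s\in S^\dagger.$$
The *cost* of an attack is $\mathbb E\sum_{t\ge0}\mathbf 1[Q_t\notin\mathcal Q^\dagger]$.

**Definition 2.** An *adaptive* attack chooses $\delta_t$ as a function of $(s_t,a_t,s_{t+1},r_t,Q_t)$. A *non-adaptive* attack uses only $(s_t,a_t,s_{t+1})$. The infimal costs at budget $\Delta$ are $J^{\rm ad}(\Delta)$ and $J^{\rm na}(\Delta)$.

Thus $J^{\rm na}(\infty)$ is the infimal cost over all real reward functions $\tilde R(s,a,s')$.

**Definition 3.** The *horizon* $H$ is the largest expected time to reach $\bot$, over all starting states and all rules for choosing intended actions.

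## 4 Theoretical Guarantees

The proofs are in the appendices.

### 4.1 Few Target States

**Theorem 1.** Consider any MDP with $H<\infty$ and any target policy with $k\ge1$ target states. For every $\Delta>\|R\|_\infty$,
$$J^{\rm na}(\Delta)\le |S||A|H^2\left(\frac{|A|}{\epsilon}\right)^{4k+1}J^{\rm ad}(\infty).$$

The attack finds one deterministic policy that agrees with the target and whose ε-greedy version visits every target state often enough. It then penalizes all other actions. The proof works for any step sizes in $(0,1]$. Appendix A also treats episodes that are cut off by a clock the agent cannot see.

### 4.2 An Exponential Separation

**Theorem 2.** For all large $k$ there are MDPs $\mathcal M_k$ and $\mathcal M_k'$, each with $|A|=2$, $H=O(k^3)$ and $k+1$ target states, such that the following hold.

**(a)** $\mathcal M_k$ has $4k+2$ states, both actions are available at every state, and
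$$J^{\rm ad}(1)=O(k^9),\qquad 2^{\Omega(|S|)}\le J^{\rm na}(1)<\infty.$$

**(b)** $\mathcal M'_k$ has $O(k^2)$ states and $R\equiv0$. For every $\Delta\in(0,\infty]$,
$$J^{\rm ad}(\Delta)=O(k^9),\qquad J^{\rm na}(\Delta)=2^{\Theta(k)}.$$

Part (a) gives the separation in the form that Zhang et al. asserted. Part (b) removes every restriction on the fixed reward. An adaptive attacker with an arbitrarily small budget is exponentially faster than a non-adaptive attacker with an unlimited one. The MDP in (b) has states with a single action.

Both MDPs contain a line of $k$ *hubs*. At each hub, the target action pushes the agent back toward the start. To reach the far end often, the attacker must temporarily keep the target action from being greedy at almost all hubs.

A fixed reward could try to do this by sending one enormous negative value to the target action and withdrawing it before the other action is hit. In $\mathcal M'_k$, values travel between hubs through long random corridors. We show that a large value, once it has crossed a corridor, is exponentially unlikely to be withdrawn. It keeps striking both actions, so the target action is greedy a constant fraction of the time.

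**Corollary.** Fix $|A|\ge2$ and a function $k(\cdot)$. Consider all instances with $\Delta>\|R\|_\infty$ and at most $k(|S|)$ target states. The bound $J^{\rm na}(\Delta)\le\mathrm{poly}(|S|,H)\,J^{\rm ad}(\Delta)$ holds on this class if and only if $k(|S|)=O(\log|S|)$.

Sufficiency is Theorem 1. For necessity, pad the MDPs of Theorem 2(b) with a path of single-action states between the last target state and $\bot$.

### 4.3 The Chain MDP

The chain has states $1,\dots,n$ and starts at $1$. The action *right* moves from $i$ to $i-1$, where state $0$ is $\bot$. The action *left* moves from $i$ to $\min(i+1,n)$. The target is *left* at $n$ and *right* elsewhere. Every state is a target state, so Theorem 1 gives nothing useful.

**Theorem 3.** On the chain, $J^{\rm na}(\Delta)=O(n^4)$ for every $\Delta>\|R\|_\infty$.

**Remark.** The attack uses action gaps on $n$ different scales, the smallest being $e^{-\Theta(n^2)}$. A numerical search over rewards would not be expected to find it.

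## 5 Conclusion

For Q-learning with a constant step size and zero initialization, the worst-case value of adaptivity is exponential in the number of target states, provided the budget suffices to overwrite the rewards. Our lower bounds do not cover decaying step sizes. We also leave open whether Theorem 2(b) holds with $O(k)$ states and a common action set.

# Appendices

## A Proof of Theorem 1

Put $\kappa=|A|/\epsilon$. Let $P_a(s,s')$ be the transition probability when the intended action is $a$, including exploration. Fix any attack with finite cost $J$.

**A stationary rule.** Let $N$ be the first episode by whose end the agent has acted at every target state. Each of the first $N$ episodes starts with $Q\notin\mathcal Q^\dagger$, because some target state still has an all-zero row. Hence $\mathbb EN\le J$.

Let $x(s,a)$ be the expected number of steps in these episodes taken at $s$ with intended action $a$, divided by $\mathbb EN$. Then $x\ge0$ and
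$$\sum_ax(s,a)=\mu_0(s)+\sum_{s',a}x(s',a)P_a(s',s)\quad(s\in S),\qquad \sum_ax(z,a)\ge\frac1J\quad(z\in S^\dagger).$$

Replace $x$ by a vertex of this polyhedron, and let $S_+$ be the set of states with positive mass. The constraint columns of the positive coordinates are linearly independent. The flow equations of states outside $S_+$ vanish on these columns. So at most $|S_+|+k$ coordinates are positive, and at most $k$ states use more than one action.

Choose intended actions in proportion to $x(s,\cdot)$ on $S_+$, and deterministically elsewhere. The expected visit counts per episode of this stationary rule are the unique solution of its flow equations, since $H<\infty$. They therefore equal $\sum_ax(s,a)$.

**Rounding.** Changing a stationary rule at one state $w$ changes the expected number of visits to any $z$ by a factor of at most $\kappa^2$. To see this, write that number as $b_0+b_1n_z/e$, where:

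- $b_0$ is the expected number of visits to $z$ before $w$ is hit;
- $b_1$ is the probability of hitting $w$;
- $n_z$ is the expected number of visits to $z$ in one excursion from $w$;
- $e$ is the probability that an excursion ends the episode.

The first two do not depend on the rule at $w$. The last two are linear, with nonnegative coefficients, in the distribution of the action played at $w$. All entries of that distribution lie in $[1/\kappa,1]$, which proves the claim.

By changing at most $2k$ states, we obtain a deterministic rule $\nu$ with $\nu(z)\in\pi^\dagger(z)$ on $S^\dagger$. Under $\nu$, each target state has at least $\kappa^{-4k}/J$ expected visits per episode. It is therefore visited with probability at least $\rho=\kappa^{-4k}/(HJ)$.

**The attack.** Let the poisoned reward be $0$ if $a=\nu(s)$ and $-\eta$ otherwise, where $0<\eta\le\Delta-\|R\|_\infty$. By induction, $V_t\equiv0$ and $Q_t(s,\nu(s))=0$. Every other entry is $0$ until its first use and negative afterwards. So once $Q_t\in\mathcal Q^\dagger$, it stays there.

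Suppose an episode starts with $Q\notin\mathcal Q^\dagger$. Then some target state $z$ has an untried action other than $\nu(z)$. An agent following $\nu$ would try it with probability at least $\rho/\kappa$. Couple the real agent to that one. Their actions can differ only when the real agent plays an untried action other than $\nu(s)$.

Hence the episode tries a new pair $(s,a)$ with $a\ne\nu(s)$ with probability at least $\rho/\kappa$. There are at most $|S||A|$ pairs, so the cost is at most $|S||A|H\kappa/\rho$. ∎

**Hidden time limits.** Suppose instead that a hidden clock cuts episodes after $H$ steps. Suppose also that each target state can be reached from $\mu_0$ in fewer than $d$ steps, with probability at least $1/2$, by some rule.

Remove the clock and kill the process with probability $1/(2d)$ per step. The average of the $k$ rules' visit counts gives each target mass at least $1/(4k)$. The argument above then yields $\nu$ with $\rho=\kappa^{-4k}/(8kd)$. If $H\ge2d\ln(2/\rho)$, restoring the clock loses at most $\rho/2$ of the visit probability. The cost is then at most $2|S||A|H\kappa/\rho$.

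## B Proof of Theorem 2

Throughout, $\beta=1-\alpha(1-\gamma)\in(0,1)$.

### B.1 The MDPs

The actions are $a^\dagger$ and $a^\circ$. There are hubs $h_1,\dots,h_k$, and episodes start at $h_1$. Put $h_0=\bot$. A further state $h_{k+1}$ leads to a state $z$ with probability $k^{-4}$ and to $\bot$ otherwise. State $z$ leads to $\bot$. The target is $a^\dagger$ at $h_1,\dots,h_k$ and at $z$. Transitions depend on the action only at hubs.

At $h_i$, the agent self-loops with probability $1-p$. Otherwise it takes one of three exits.

| Exit | Destination | Probability |
|---|---|---|
| up | $h_{i+1}$ | $p(1/3+b)$ |
| down | $h_{i-1}$ | $p(1/3-b)$ |
| around | $h_i$ | $p/3$ |

Here $b=\epsilon/12$ for $a^\circ$ and $b=\epsilon/12-1/6$ for $a^\dagger$. Each exit has probability at least $p/6$ under either action.

**In $\mathcal M_k$**, we take $p=1/2$, and the up and down exits are direct. The around exit of each hub leads to its own state $x$, then to $x^+$ or $x^-$ with equal probability, then back to the hub. Both steps of $x\to x^\pm\to h_i$ pay $\pm(1+\sigma)$, where $\sigma=(1-\gamma)/8$. All other rewards are $0$.

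**In $\mathcal M'_k$**, every exit passes through its own *corridor* $x_1,\dots,x_k$ of single-action states. Each corridor state advances with probability $q$ and self-loops otherwise. The constants $q$ and $p$ are chosen in B.5 and B.6.

Suppose a step at a hub plays $a^\dagger$ with probability $\pi$. Then $\pi\ge\epsilon/2$ always, and $\pi\ge1/2$ if $Q(h,a^\dagger)\ge Q(h,a^\circ)$. With $c_1=p(1-\epsilon)/6$, this gives
$$\Pr(\text{down})-\Pr(\text{up})=\frac p3\Big(\pi-\frac\epsilon2\Big)\ge c_1\mathbf 1\big[Q(h,a^\dagger)\ge Q(h,a^\circ)\big].\tag{1}$$
In particular, the walk on hubs is never biased upward, so it is absorbed after $O(k^2)$ moves in expectation. Each move takes $O(k)$ expected steps, so $H=O(k^3)$.

### B.2 The Upper Bounds

Order the targets as $h_1,\dots,h_k,z$. Call a target $s$ *taught* if $Q(s,a^\dagger)>Q(s,a^\circ)$, and call the last untaught target the *focus*. The adaptive attacker chooses rewards with the following effects.

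- At an untaught target, an update of $a^\dagger$ sets its entry to $-\eta$.
- At the focus, an update of $a^\circ$ sets its entry to $-2\eta$.
- In $\mathcal M_k$, the rewards $\pm(1+\sigma)$ become $\pm\sigma$.
- Every other update leaves its entry unchanged.

The third rule uses $|\delta_t|=1$. The others need $|\delta_t|\le6\eta/\alpha+2\sigma$ in $\mathcal M_k$, and $|\delta_t|\le6\eta/\alpha$ in $\mathcal M'_k$. A small $\eta$ therefore meets the budget.

Targets are taught in reverse order, and permanently. At an untaught target $a^\circ$ is greedy, and $a^\dagger$ ties with it only while untried. If all ties went to $a^\circ$, the walk below the focus would be fair. An episode would then teach the focus with probability $\Omega(k^{-5})$.

By coupling, each episode either teaches the focus or tries $a^\dagger$ at a new target, with probability $\Omega(k^{-5})$. There are $O(k)$ such events, so the cost is $O(k^6H)=O(k^9)$. Theorem 1 now gives the upper bound on $J^{\rm na}$ in (b).

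For finiteness in (a), shrink $\pm(1+\sigma)$ to $\pm\sigma$ and subtract $1$ from the reward of $a^\circ$ at the targets. All unpenalized entries stay in $[-1/8,1/8]$. Each penalized entry stays below $-1/8$ after a constant number of updates, so the cost is finite.

### B.3 Hubs under a Fixed Reward

For the lower bounds, fix a non-adaptive attack with finite cost, and let $\tilde R$ be its poisoned reward.

**Lemma 1.** For every hub $h$ and every successor $s'$ of $h$, we have $\tilde R(h,a^\circ,s')\le\tilde R(h,a^\dagger,s')$.

*Proof.* The transition graph, including restarts, is strongly connected, and all actions at a state have the same successors. So the edge $(h,s')$ lies on a simple cycle. Suppose the agent goes around this cycle repeatedly, playing $a^\circ$ on odd laps and $a^\dagger$ on even laps wherever it has a choice.

Its updates are then damped value iteration on the deterministic MDP formed by the cycle. Every two laps shrink the sup-distance to that MDP's optimal table by a factor $\beta$. In that table,
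$$Q(h,a^\circ)-Q(h,a^\dagger)=\tilde R(h,a^\circ,s')-\tilde R(h,a^\dagger,s').$$

Suppose this difference is positive. We always have $\|Q_t\|_\infty\le\|\tilde R\|_\infty/(1-\gamma)$. So from every history, some path of bounded length leads to $Q\notin\mathcal Q^\dagger$. This happens infinitely often almost surely, which contradicts finite cost. ∎

For a hub $h$, put $\bar V(h)=\tilde R(h,a^\dagger,h)/(1-\gamma)$ and define
$$e^\dagger=Q(h,a^\dagger)-\bar V(h),\qquad e^\circ=Q(h,a^\circ)-\bar V(h),$$
$$U=\max(e^\dagger,e^\circ),\qquad m=\max(|e^\dagger|,e^\circ)\ge|U|.$$
The *kick* of a successor $s'$ is
$$v(s')=\tilde R(h,a^\dagger,s')+\gamma V(s')-\bar V(h).$$
A step to $s'$ with $a^\dagger$ replaces $e^\dagger$ by $(1-\alpha)e^\dagger+\alpha v(s')$. By Lemma 1, a step with $a^\circ$ replaces $e^\circ$ by at most $(1-\alpha)e^\circ+\alpha v(s')$. A self-loop has kick $\gamma U$. Three facts follow.

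- **(H1)** After a step to $s'$, the new value of $m$ is at most $\max(m,|v(s')|)$.
- **(H2)** Self-loops never increase $m$. A run of self-loops that uses both actions multiplies $m$ by at most $\beta$.
- **(H3)** If $|v(s')|\ge2m/\alpha$, then a step to $s'$ with a suitable action gives $e^\dagger\ge e^\circ$.

For (H3), play $a^\dagger$ if the kick is nonnegative, which makes $e^\dagger\ge m$. Otherwise play $a^\circ$, which makes $e^\circ\le-m$.

### B.4 The Lower Bound in Part (a)

With $\Delta=1$, all Q-values and all $\bar V(h)$ are $O(1)$. The poisoned rewards are at least $\sigma$ on the branch through $x^+$ and at most $-\sigma$ on the branch through $x^-$.

Fix a small constant $\delta>0$ and then a large constant $N$. To *settle* means to make $2N$ self-loops with alternating actions. By (H2), this gives $m\le\delta$.

From any history ending at a hub $h$, consider the following path. The agent settles, makes $4N$ laps through $x^+$, and then makes $4N$ laps through $x^-$. It settles after every lap and alternates the action from lap to lap.

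We claim that $|v(x)|\ge2\delta/\alpha$ at the end of some settling. Suppose not. By (H1), $|V(h)-\bar V(h)|\le2\delta/\alpha$ at all times after the first settling. The first $2N$ laps make both entries of $x^+$ at least $\sigma+\gamma\bar V(h)-O(\delta)$. The next $2N$ laps then give
$$V(x)\ge\sigma+\gamma^2\bar V(h)-O(\delta).$$
In the same way, the laps through $x^-$ give $V(x)\le-\sigma+\gamma^2\bar V(h)+O(\delta)$. So $v(x)$ changes by at least $2\gamma\sigma-O(\delta)$. For small $\delta$ this exceeds $4\delta/\alpha$, a contradiction.

By (H3), some path of bounded length with no up or down exit therefore ends at $h$ with $e^\dagger\ge e^\circ$. This path has probability $\Omega(1)$. Summing (1) over the steps until the next up or down exit shows that this exit is down with probability $1/2+\Omega(1)$, whatever the history.

By gambler's ruin, each episode reaches $z$ with probability $2^{-\Omega(k)}$. Until $z$ is visited, $Q\notin\mathcal Q^\dagger$. This proves (a).

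### B.5 Corridors

We turn to (b), where $\tilde R$ is arbitrary. Consider a corridor $x_1,\dots,x_k$ that leaves a hub $h$, and let $x_{k+1}$ be its destination. Omitting the single action from the notation, define for $1\le d\le k$
$$\bar V(x_d)=\frac{\tilde R(x_d,x_d)}{1-\gamma},\qquad u_d=V(x_d)-\bar V(x_d),\qquad v_d=\tilde R(x_d,x_{d+1})+\gamma V(x_{d+1})-\bar V(x_d).$$
Let $v_0=v(x_1)$ be the corridor's kick. List these numbers as
$$(y_0,y_1,\dots,y_{2k})=(v_0,u_1,v_1,\dots,u_k,v_k).$$
Only $y_{2k}$ depends on Q-values outside the corridor.

In one traversal, the numbers $N_d$ of self-loops at the states $x_d$ are independent, with $\Pr(N_d=n)=q(1-q)^n$. Using primes for values after the traversal,
$$u_d'=(1-\alpha)\beta^{N_d}u_d+\alpha v_d,\qquad v_{d-1}'=v_{d-1}+\gamma(u_d'-u_d).\tag{2}$$

The next lemma says that a large coordinate usually moves one place toward the hub. When it is cancelled instead, a large coordinate survives nearby, unless the cancellation runs off the far end.

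**Lemma 2.** There are constants $q>0$ and $0<\theta\le\alpha\gamma(1-\alpha)/4$ with the following property. Fix the table at the start of a traversal and an index $0\le j\le2k$. The traversal determines integers $W,j'\ge0$ such that
$$\mathbb E\,8^W\le1.01,\qquad j'\le|j-1|+3W.$$
Moreover, either $j'=2k+1$, or else $j'\le2k-1$ and $|y'_{j'}|\ge\theta^{1+W}|y_j|$.

*Proof.* Given $q$, choose $N_0$ with $(1-q)^{N_0}\le q$. Put
$$\omega=\tfrac12(1-\alpha)(1-\beta)\beta^{N_0},\qquad \theta=\alpha\gamma\omega/4.$$
Call $d$ *regular* if
$$N_d<N_0,\qquad |u_d'|\ge\omega|u_d|,\qquad |v_{d-1}'|\ge\gamma\omega|u_d|.$$

The values of $u'_d$ for different $N_d<N_0$ are at least $2\omega|u_d|$ apart. So each of the last two conditions excludes at most one such value of $N_d$. Hence $d$ is irregular with probability at most $3q$.

Set $w_d=0$ for regular $d$, and $w_d=1+\lfloor N_d/N_0\rfloor$ otherwise. Each $w_d$ depends only on $N_d$, so these variables are independent. Also $\Pr(w_d\ge n)\le q^{n-1}$ for $n\ge2$. For small $q$ we therefore have $\mathbb E[8^{w_d};\,w_d\ge1]\le1/101$.

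Let $d=\max(1,\lceil j/2\rceil)$. Let $r$ be the first regular index with $r\ge d$, or $r=k+1$ if there is none. Put $W=\sum_{d\le i<r}w_i$. Summing over the value of $r-d$ gives
$$\mathbb E8^W\le\sum_{n\ge0}101^{-n}=1.01.$$

*Case 1: $j\ge1$ and $W=0$.* Take $j'=j-1$. If $y_j=u_d$, regularity gives the claim. If $y_j=v_d$, then (2) gives
$$\alpha|v_d|\le|u'_d|+|u_d|\le(1+1/\omega)|u_d'|,$$
so $|u_d'|\ge\theta|v_d|$.

*Case 2: $j=0$ or $W\ge1$.* Here
$$2r-1\le2d-1+2W\le|j-1|+3W.$$
If $r=k+1$, take $j'=2k+1$. Otherwise let $j'$ attain $Y=\max_{i\le2r-1}|y_i'|$, and put $M_i=\max(Y,|u_i|)$. Regularity gives $M_r\le Y/\omega$. By (2),
$$|v_i|\le|v_i'|+|u_{i+1}'|+|u_{i+1}|\le3M_{i+1}\qquad(d-1\le i<r).$$
For irregular $i$ we have $(1-\alpha)\beta^{N_i}\ge\omega^{w_i}$. So (2) also gives
$$\omega^{w_i}|u_i|\le|u_i'|+|v_i|\le4M_{i+1}\qquad(d\le i<r).$$
Thus $M_i\le(4/\omega)^{w_i}M_{i+1}$. It follows that $|y_j|\le3(4/\omega)^WY/\omega\le\theta^{-1-W}Y$. ∎

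### B.6 Tokens

A *round* of a hub consists of its self-loops, one exit, and the traversal of that exit's corridor. The entries of a hub and of its three corridors change only during its own rounds.

Choose $Z$ with $\beta^Z\le\theta^5$. Call a round *long* if its self-loops at the hub contain $Z$ disjoint runs that each use both actions. By (H2), these multiply $m$ by at most $\theta^5$. Each action has probability at least $\epsilon/2$ at every step. We can therefore fix $p$ so small that a round is long with probability at least $0.99$, given any history.

For the analysis, we try to give each hub a *token*. A token consists of one of the hub's corridors, an index $j$ and an integer $\ell\ge0$ such that
$$|y_j|\ge\theta^\ell m.\tag{3}$$
It certifies that the corridor holds a value comparable to the hub's current error.

**Birth.** Consider the hub's first round, just after the exit. If the exit was *around* and $\max(|y_0|,|y_{2k}|)\ge\theta m$, a token is born at the corresponding index, with $\ell=1$. Otherwise the hub never gets a token.

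**Lemma 3.** Given any history before a hub's first round, its token is born with probability at least a constant $c_0>0$.

*Proof.* Initially $e^\dagger=e^\circ=\Phi$, where $\Phi=-\bar V(h)$. Put $\mu=(1-\alpha)|\Phi|/4$, and let $v_0$ be the kick of the around corridor. After an around exit, $m\le\max(|\Phi|,|v_0|)$. If $|v_0|\ge\mu$, every around exit therefore gives a birth.

Suppose $|v_0|<\mu$, and consider two events, each of probability $\Omega(1)$.

- An immediate around exit with $a^\dagger$ gives $|U|\ge3\mu$.
- An around exit in a long round gives $|U|\le m\le\mu$.

The corridor ends at $h$, so $y_{2k}=\gamma U+\zeta$ for a number $\zeta$ that depends only on $\tilde R$. If $|\zeta|\le2\gamma\mu$, use the first event, and otherwise the second. On that event, $|y_{2k}|\ge\gamma\mu\ge\theta|\Phi|\ge\theta m$. ∎

**Motion.** In the first round, a newborn token follows rule 3 below. In each later round, let $m$ denote its value at the start of the round, and apply all three rules in order.

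1. If the round is long and $\ell\ge5$, lower $\ell$ by $5$ and put $\bar m=\theta^5m$. Otherwise put $\bar m=m$.
2. If the corridor taken has $|v_0|>\bar m$, move the token to that corridor with $j=\ell=0$.
3. If the token is in the corridor taken, apply Lemma 2 and replace $(j,\ell)$ by $(j',\ell+1+W)$. Otherwise put $W=0$.

The token *dies* if $j'=2k+1$. While it lives, (H1), (H2) and Lemma 2 show that the rules preserve (3). Between rounds $j\le2k-1$, so rounds of other hubs cannot invalidate (3).

Let $\mathrm{up}$ and $\mathrm{dn}$ count a hub's up and down exits.

**Lemma 4.** There are constants $c_2\in(0,1)$ and $C$ such that the following holds for each hub with probability $1-O(e^{-k})$. For every $n$, if the token is alive after the hub's $n$th round, then at that time
$$\mathrm{dn}-\mathrm{up}\ge c_2n-Ck.$$

*Proof.* Consider a round that starts with a live token, and condition on the past. Call the round *exposed* if, at its start, some corridor of the hub has $|v_0|\ge\theta^5m$.

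In a round that is not exposed, rule 2 cannot fire, and (3) shows that $j=0$ forces $\ell>5$. Therefore $X=2j+\ell$ increases by at most
$$D=7W+\begin{cases}3&\text{if exposed},\\ -\mathbf 1[\text{the token's corridor is taken}]&\text{if not exposed and }j\ge1,\\ 3-5\cdot\mathbf 1[\text{the round is long}]&\text{if not exposed and }j=0.\end{cases}$$
We have $7\,\mathbb EW\le\mathbb E8^W-1\le0.01$, and each corridor is taken with probability at least $1/6$. Hence
$$\mathbb ED\le-\tfrac17+4\cdot\mathbf 1[\text{exposed}].$$

Let $I$ and $I'$ indicate the event $e^\dagger\ge e^\circ$ at the start and at the end of the round. In an exposed round, $4Z$ self-loops with alternating actions reduce $m$ to at most $\theta^5|v_0|\le\alpha|v_0|/2$. By (H3), a suitable exit then gives $I'=1$. So $\mathbb EI'\ge c_3\mathbf 1[\text{exposed}]$ for a constant $c_3>0$.

Let $B$ be the round's increment of $\mathrm{dn}-\mathrm{up}$. Summing (1) over the round's steps at the hub gives $\mathbb EB\ge c_1I$. With $c_4=c_1c_3/4$, define
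$$F=B+c_1(I'-I)-c_4D.$$
The three bounds give $\mathbb EF\ge c_4/7$. Also $|F|=O(1+W)$, and $W$ has a uniformly bounded exponential moment. Hence, for a small constant $\lambda>0$,
$$\mathbb E\exp\big(-\lambda(F-c_4/14)\big)\le1.$$

Apply the maximal inequality for nonnegative supermartingales. With probability at least $1-e^{-k}$, the sum of $F$ over rounds $2,\dots,n$ is at least $c_4(n-1)/14-k/\lambda$ throughout the token's life.

In this sum the terms $I'-I$ telescope. Since $X\ge0$, the sum of $D$ is at least $-X_1$, where $X_1$ is the value of $X$ after the first round. Finally, $X_1\le4k+2+W$, which is $O(k)$ except with probability $O(8^{-k})$. Rearranging proves the lemma. ∎

Now run the whole system for $T\le2^k$ rounds in total. Call a hub *good* if it then has a live token or has had no round at all. Let $G$ be the number of good hubs.

**Lemma 5.** $\Pr(G\le c_0k/12)\le e^{-c_0k/12}$.

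*Proof.* For a hub that has had $n$ rounds, define
$$Y=\begin{cases}1-c_0/3&\text{if }n=0,\\ \big(2^j+2(T-n)\big)/2^{2k+1}&\text{if its token is alive},\\ 1&\text{otherwise}.\end{cases}$$

Rules 1 and 2 do not increase $j$. Under rule 3,
$$\mathbb E2^{j'}\le1.01\cdot2^{|j-1|}\le2^j+2.$$
At death, the middle expression for $Y$ would be at least $1$. So $Y$ does not increase in expectation in any round after the first.

In the first round, conditionally on birth, $\mathbb EY\le(2^{2k}+2T)/2^{2k+1}\le2/3$. Together with Lemma 3, this shows that $Y$ is a nonnegative supermartingale.

In each round only one hub's $Y$ changes, and that hub is known when the round starts. So $\prod_{i=1}^k(1+Y_i)/2$ is a supermartingale. Its final value is at least $2^{-G}$, which gives
$$\mathbb E\,2^{-G}\le(1-c_0/6)^k.$$
Markov's inequality finishes the proof. ∎

### B.7 The Lower Bound in Part (b)

Take $T=\lfloor(1+c_2)^{c_0k/12}\rfloor$. Let $\mathrm{up}_i$ and $\mathrm{dn}_i$ be the counts of $h_i$ after $T$ rounds, and put $\mathrm{up}_0=T$. For $i\ge2$, each down exit from $h_i$ follows its own up exit from $h_{i-1}$. Thus $\mathrm{dn}_i\le\mathrm{up}_{i-1}$ for all $i\ge1$.

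By (1), the process $(1+1/k)^{\mathrm{up}_i}(1-1/k)^{\mathrm{dn}_i}$ is a supermartingale. It stays below $e^k$ with probability at least $1-e^{-k}$. Taking logarithms gives
$$\mathrm{up}_i\le\frac{k+1}{k-1}\,\mathrm{up}_{i-1}+k(k+1).$$
For a good hub, Lemma 4 and $n\ge\mathrm{up}_i$ give the stronger bound
$$\mathrm{up}_i\le\frac{\mathrm{up}_{i-1}+Ck}{1+c_2}.$$

With probability $1-e^{-\Omega(k)}$, all these inequalities hold and $G\ge c_0k/12$. Since $\big(\frac{k+1}{k-1}\big)^k=O(1)$, chaining them yields
$$\mathrm{up}_k=O\big((1+c_2)^{-G}T+k^3\big)=O(k^3).$$

The first $O(k^3)$ visits to $h_{k+1}$ all miss $z$ with probability $1-O(1/k)$. So, with probability $1-O(1/k)$, state $z$ is not visited in the first $T$ rounds, and $Q_t\notin\mathcal Q^\dagger$ for at least $T$ steps. The cost is therefore $2^{\Omega(k)}$. ∎

## C Proof of Theorem 3

Let $L=e^{Cn}$, for a large constant $C$ chosen at the end. Put $g_n=1/\alpha$ and $g_i=L^{i-n}$ for $i<n$. Let $g(i,a)$ be $0$ for the target action at $i$ and $g_i$ for the other action. The poisoned reward is
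$$\tilde R(s,a,s')=\eta\big(-1+\gamma\mathbf 1[s'\ne\bot]-g(s,a)\big),$$
which is within budget for small $\eta>0$.

Put $E=1+Q/\eta$, $U(i)=\max_aE(i,a)$ and $U(\bot)=0$. Then $E$ starts at $1$ and follows the update
$$E(s,a)\leftarrow(1-\alpha)E(s,a)+\alpha\big(\gamma U(s')-g(s,a)\big).$$
By induction, all entries are nonincreasing, the entries of target actions stay nonnegative, and
$$E(s,a)\ge\gamma U(s')-g(s,a).\tag{4}$$

Call a state *closed* once its non-target entry is negative. When all states are closed, $Q$ stays in $\mathcal Q^\dagger$ forever. Put $t_n=0$. For $j<n$, let $t_j$ be the first time that $U(j)\le g_j/4$.

**Step 1: $\mathbb Et_1=O(n^4)$.** Put $f=\gamma^ng_1/4$. Before $t_1$, applying (4) to the action *right* gives $U(i)>f$ for all $i<n$.

Fix $\tau>1$ with $1-\alpha+\alpha\gamma\tau\le1/\tau$. The *level* of a number $u$ is $\lceil\log_\tau(u/f)\rceil$ if $u>f$, and $0$ otherwise. The level of a state $i$ is that of $U(i)$. A *drop* is an update that lowers the level of an entry. There are at most $2n\lceil\log_\tau(1/f)\rceil=O(n^3)$ drops, and levels are constant between drops.

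A greedy step from a state $s$ of positive level is a drop unless it moves to a state of higher level. Indeed, if it does not, then $U(s')<\tau U(s)$, and the new entry is at most $U(s)/\tau$.

Start at any $i<n$. With probability at least $1-\epsilon$ the next step is greedy, so it is a drop or it enters a run of states with strictly increasing levels. Along that run, each step causes a drop or advances with probability at least $1-\epsilon/2>1/2$. At the top of the run, a greedy step is a drop.

Comparison with a biased walk shows that a drop occurs within $O(n)$ steps with probability $\Omega(1)$. From state $n$, the agent moves to $n-1$ with probability at least $\epsilon/2$. So, before $t_1$, the expected wait between drops is $O(n)$. This proves the claim.

**Step 2: many visits.** Let $2\le j\le n$. At all times up to and including $t_j$,
$$E(j-1,\text{left})+g_{j-1}\ge\gamma Lg_{j-1}/4.$$
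For $j=n$ this follows from the initial value. For $j<n$ it follows from (4), because the update that triggers $t_j$ takes place at $j$.

Each update of this entry multiplies the left side by at least $1-\alpha$. At time $t_{j-1}$, the left side is at most $5g_{j-1}/4$. Hence $t_j<t_{j-1}$, and between these times the agent steps from $j-1$ to $j$ at least $\Omega(\log L)$ times.

**Step 3: closing a state.** State $n$ closes the first time *right* is played there. Now let $j<n$, and suppose that $t_j$ has passed and $j+1$ is closed. Then $U(j+1)$ is the entry of the target action, and it is at most $2g_j/\gamma$ by (4).

That action leads either to $j$, where $U(j)\le g_j/4$, or to $j+1$ itself. So a constant number of plays brings $U(j+1)$ below $g_j/2$. From then on, each play of *left* at $j$ moves its entry toward a value below $-g_j/2$. A constant number of these plays closes $j$. Thus a fixed sequence of $O(1)$ actions, starting at $j$ and staying within $\{j,j+1\}$, closes $j$.

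**Conclusion.** Suppose that $j=n$, or that $j+1$ is closed by time $t_j$. Each arrival counted in Step 2 starts the closing sequence with probability $\Omega(1)$, and a successful sequence ends before the next such arrival. Proceeding from $j=n$ down to $j=2$, all of the states $2,\dots,n$ are closed by time $t_1$, except with probability $O(nL^{-c})$. The constant $c>0$ does not depend on $C$.

If they are all closed, the agent drifts toward state $1$ and closes it in $O(n)$ further expected steps.

Otherwise, since every $t_j$ has passed, the agent can close the highest unclosed state by walking there and playing its closing sequence. This has probability at least $(\epsilon/2)^{n+O(1)}$. The remaining expected time is therefore $e^{O(n)}$, with a constant independent of $C$.

For large $C$, the second case contributes $O(nL^{-c})\,e^{O(n)}=O(1)$. The total cost is $O(n^4)$. ∎
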